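# How Far Can the Decorrelating Transformation Be Changed? A Counterexample and a Characterization for High-Dimensional Confounded Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Ma and Xia control the false discovery rate (FDR) in a linear model with $q$ latent confounders by deleting $q$ principal components and then debiasing the Lasso. On numerical evidence, they advise deleting slightly more. We construct a Gaussian model with $p\asymp n$ that meets all their conditions, and in which deleting $q+1$ components drives the FDR to one.

The example is part of a characterization. Consider Gaussian models with fixed $q$, convergent $p/n$, a sparse idiosyncratic precision matrix and accurate initial estimators. A fixed positive continuous weighting $w$ of the remaining spectrum, shared by all coordinates, preserves asymptotic FDR control if and only if $w(x)\propto1/(1+\kappa x)$ for some $\kappa\ge0$. A shared Trim transform also fails.

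In the same models, and for all $p\gtrsim n$, both Trim and moderately overspecified principal component removal are valid when the tested column is left out of the transformation. For Gaussian models this settles the validity of multiple testing with the doubly debiased Lasso, which Sun, Ma and Xia left open.

## 1 Introduction

Association studies often adjust for hidden confounders by shrinking the leading singular values of the design. The standard model for this practice is
$$Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E,\tag{1}$$
where $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ are observed and the confounders $H\in\mathbb R^{n\times q}$ are not. The goal is to test $\beta_j=0$ for all $j$ simultaneously.

Sun, Ma and Xia (2022), henceforth SMX, project out the top $q$ left singular vectors of $X$, debias an initial estimator, and threshold the resulting statistics. They prove asymptotic FDR control when $n\lesssim p$ and $\|\phi\|^2\lesssim\log p$, under sparsity and regularity conditions. One transformation serves all $p$ coordinates, so only one singular value decomposition is needed.

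Their proof requires the correct $q$, while their simulations lead them to recommend a slightly larger value. This article determines how far their guarantee extends to other transformations.

### 1.1 Connections to Existing Works

For estimation, the choice of transformation is flexible. Ćevid et al. (2020) treat a large class that includes their Trim transform and the ridge transform behind the Lava estimator (Chernozhukov et al., 2017).

For inference on one coefficient, the doubly debiased Lasso of Guo et al. (2022) computes Trim without the tested column. With bounded loadings, their condition (A2) requires $p\gg n\log p$. SMX observed FDR inflation for these statistics in simulations and left their validity for multiple testing open.

Most theory on overspecified factor numbers is reassuring (Moon and Weidner, 2015; Fan and Liao, 2022). Liao et al. (2026) prove asymptotic normality in factor-augmented regression for any fixed number of extra components, under conditions that exclude outliers in the idiosyncratic spectrum. On the negative side, Barigozzi and Cho (2020) show that extra components can spoil the estimation of individual common components.

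In genetics, false positives caused by principal component adjustment have been reported and attributed to collider bias (Dahl et al., 2019; Grinde et al., 2024). Mixed models often do better empirically (Yao and Ochoa, 2023). The general mechanism is therefore known. We are not aware of an earlier counterexample within the conditions of SMX, or of a characterization of the valid transformations.

### 1.2 Challenges of a Shared Transformation

A transformation computed from all of $X$ depends on the column being tested. In our example it effectively replaces a precision matrix $J$ by $h(J)$, for a scalar function $h$. If $h$ is not affine, $h(J)$ links variables that are two steps apart in the graph of $J$.

Such a link can be spread over order $p$ coordinates, with entries of size $p^{-1/2}$. The node-wise Lasso does not detect entries this small. Together, however, they can align with the residual confounding and shift a null statistic by a constant multiple of $\|\phi\|$.

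### 1.3 Our Contributions

All results concern Gaussian models with fixed $q$, strong factors and sufficiently large Lasso penalty constants.

First, for $p/n\to\gamma\in(0,\infty)$, we give a counterexample for every shared spectral rule with a limiting profile (Definition 1) that is not of ridge type. The FDR tends to one although the model meets all conditions of SMX. This covers one extra principal component and the shared Trim transform.

Second, under Assumptions 1–3 below, we prove FDR control for the shared ridge transform, which needs no estimate of $q$. We also prove it for leave-one-out Trim, and for leave-one-out removal of up to $n/\log^4p$ components. For these methods and for that of SMX, $\|\phi\|^2$ may grow polynomially in $n$.

Together, the two results show that among fixed positive continuous weightings, exactly the ridge family can be shared when $p/n\to\gamma$.

### 1.4 Outline of the Paper

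Section 2 specifies the model and the procedure. Section 3 constructs the counterexample. Section 4 gives the positive results and the characterization. The appendices contain the proofs.

## 2 Model and Algorithm

Write $x_j$ for the $j$th column of $X$, and $X_{-j}$ for the other columns. Let
$$S=XX^\top/n=\sum_{i=1}^n\mu_iu_iu_i^\top,\qquad\mu_1\ge\dots\ge\mu_n.$$
The matrices $S_j$ and $S_{jk}$ are defined in the same way with the indicated columns removed.

Let $\|\cdot\|$ be the Euclidean or operator norm, and $e_j$ a coordinate vector. Positive constants $c,C$ may change between occurrences. "Whp" means with probability tending to one.

### 2.1 Model Description

Let $s_0=|\operatorname{supp}\beta|$. Let $s_\Omega$ be the largest number of nonzero entries in a row of $\Omega_E=\Sigma_E^{-1}$.

**Assumption 1.** The rows of $H$, $E$ and $\xi$ are mutually independent, with laws $N(0,I_q)$, $N(0,\Sigma_E)$ and $N(0,\sigma^2)$. Here $q\ge1$ and $\sigma>0$ are fixed, and $n\lesssim p$. The eigenvalues of $\Sigma_E$ and the $q$ singular values of $\Psi/\sqrt p$ lie in $[c,C]$. The entries of $\Psi$ are bounded.

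**Assumption 2.** $s_\Omega\,(\log p)^3\,(\log p+\|\phi\|^2)^2=o(n)$.

**Assumption 3.** The initial estimators satisfy $\|\hat\beta-\beta\|_1+|\hat\sigma-\sigma|=o_P(1/\log p)$.

**Remark 1.** The conditions of Theorem 3 in SMX imply Assumption 3. They also imply Assumption 2 when $\log p\asymp\log n$. SMX allow sub-Gaussian variables and slowly growing $q$, which our positive results do not cover.

Put $B=(I_q+\Psi\Omega_E\Psi^\top)^{-1}$, so that $\|B\|\le C/p$. Gaussian conditioning gives
$$Y=X(\beta+b)+\varepsilon,\qquad b=\Omega_E\Psi^\top B\phi,\qquad\varepsilon\sim N(0,\sigma_\varepsilon^2I_n),\tag{2}$$
where $\varepsilon$ is independent of $X$ and $\sigma_\varepsilon^2=\sigma^2+\phi^\top B\phi$.

### 2.2 Outline of the Algorithm

Fix $\alpha\in(0,1)$. Throughout, $\lambda=A\sqrt{\log p/n}$, where $A$ is any sufficiently large constant.

**Algorithm 1.**

1. *Transforming.* For each $j$, compute from $X$ a symmetric matrix $0\preceq F_j\preceq I_n$.

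2. *Debiasing.* Let $D_j=\operatorname{diag}(\|F_jx_k\|/\sqrt n:k\ne j)$. Set $z_j=F_j(x_j-X_{-j}\hat\theta_j)$, where $\hat\theta_j$ minimizes
$$\frac1{2n}\|F_j(x_j-X_{-j}\theta)\|^2+\lambda\|D_j\theta\|_1.$$

3. *Test statistics.* Set
$$T_j^\circ=\frac{z_j^\top F_j(Y-X_{-j}\hat\beta_{-j})}{\hat\sigma\|F_jz_j\|},\qquad T_j=\frac{\|z_j\|^2}{z_j^\top F_jx_j}\,T_j^\circ.$$

4. *Simultaneous inference.* Let $G(t)=2(1-\Phi(t))$, $R(t)=\#\{j:|T_j|\ge t\}$ and $t_p=\sqrt{2\log p-2\log\log p}$. Reject when $|T_j|\ge\hat t$, where
$$\hat t=\inf\{0\le t\le t_p:pG(t)\le\alpha(R(t)\vee1)\}.$$
If the set is empty, take $\hat t=\sqrt{2\log p}$.

The false discovery proportion (FDP) is the number of rejected true nulls divided by $R(\hat t)\vee1$. The FDR is its mean. A transformation is *shared* if $F_j=F$ for all $j$.

The method of SMX uses $T_j$ with the shared matrix $F_{\rm dc}=\sum_{i>q}u_iu_i^\top$. The doubly debiased Lasso uses $T_j^\circ$. Every result below holds for both versions of the statistic.

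## 3 Limits of a Shared Transformation

In this section $q=1$ and $p/n\to\gamma\in(0,\infty)$.

### 3.1 Spectral Rules and Their Profiles

A *spectral rule* maps $(\mu_1,\dots,\mu_n)$ to weights $w_i\in[0,1]$, equal on equal eigenvalues, and sets $F=\sum_i\sqrt{w_i}\,u_iu_i^\top$. We consider rules that suppress the factor, meaning that
$$w_1\mu_1\le C(1+\mu_2).\tag{3}$$

Let $\nu_0$ be the Marchenko–Pastur limit of the spectrum of $S$ for a standard Gaussian design. Its bulk is $[x_-,x_+]$, with $x_\pm=(1\pm\sqrt\gamma)^2$.

Call a deterministic sequence of spectra, along any subsequence of sample sizes, *typical* if its empirical distribution tends to $\nu_0$ and
$$\mu_1\to\infty,\qquad\mu_2=O(1),\qquad\mu_3\to x_+.$$

**Definition 1.** Let $w:(x_-,\infty)\to[0,1]$ be continuous outside a finite set $N\subset[x_-,x_+]$, and not almost everywhere zero on the bulk. Put $U=(x_-,\infty)\setminus N$. A rule has *profile* $w$ if
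$$\max_{i:\mu_i\in\mathcal C}|w_i-w(\mu_i)|\to0$$
for every typical sequence and every compact $\mathcal C\subset U$. The profile is of *ridge type* if, on $U$, it is the reciprocal of one affine function.

The following rules satisfy (3). Here $\rho\in(0,1)$ is fixed, $r=\lfloor\rho(n\wedge p)\rfloor$, and $\tau\in(x_-,x_+)$ is the limit of $\mu_r$.

| Rule | $w_i$ | Profile | Ridge type |
|---|---|---|---|
| $F_{\rm dc}$ | $1\{i>1\}$ | $1$ | yes |
| Ridge, $\kappa>0$ | $(1+\kappa\mu_i)^{-1}$ | $(1+\kappa x)^{-1}$ | yes |
| PCA($k$), $2\le k=o(n)$ | $1\{i>k\}$ | $1\{x\le x_+\}$ | no |
| PCA($r$) | $1\{i>r\}$ | $1\{x\le\tau\}$ | no |
| Trim | $\min(1,\mu_r/\mu_i)$ | $\min(1,\tau/x)$ | no |

The Stieltjes transform $\chi(z)=\int(x-z)^{-1}d\nu_0(x)$ solves $1/\chi=-z+\gamma/(1+\chi)$. For $\ell>(1-\sqrt\gamma)_+$, let $\nu_\ell$ be the law with transform $\chi/(1+\ell\chi)$. It is the limiting spectral measure associated with a population spike $\ell$ (see Noiry, 2021).

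Change variables by $x=1+\gamma+\sqrt\gamma\,y$ and $\ell=1+\sqrt\gamma\,\zeta$. The equation for $\chi$ shows that $\nu_1$ becomes the standard semicircle law, with transform $\chi_{\rm sc}$. It also shows that $\nu_\ell$ has transform $\chi_{\rm sc}/(1+\zeta\chi_{\rm sc})$. Stieltjes inversion gives
$$\nu_\ell(dy)=\frac{\sqrt{(4-y^2)_+}}{2\pi(1-\zeta y+\zeta^2)}\,dy+1\{\zeta>1\}(1-\zeta^{-2})\,\delta_{\zeta+1/\zeta}(dy).\tag{4}$$

Define
$$W_k(\ell)=\int w^k\,d\nu_\ell\quad(k=1,2),\qquad h(o)=\frac{o}{W_1(1/o)}.$$
These functions are positive. They are continuous because $\nu_\ell$ is weakly continuous in $\ell$ and $\nu_\ell(U)=1$.

**Proposition 1.** If $w$ is not of ridge type, then $h$ is not affine on $(0,1)$.

### 3.2 Construction of the Example

Suppose $w$ is not of ridge type. Fix distinct $o_1,o_2\in((1+\sqrt\gamma)^{-1},1)$. By Proposition 1, there is a third point $o_0\in(0,1)$ for which the second divided difference $h[o_0,o_1,o_2]$ is nonzero. Set
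$$J=\begin{pmatrix}o_0&-\epsilon&0\\-\epsilon&o_1&-\epsilon\\0&-\epsilon&o_2\end{pmatrix},\qquad M=\begin{pmatrix}o_1&-\epsilon&0\\-\epsilon&o_2+\epsilon^2&-\epsilon\\0&-\epsilon&1\end{pmatrix}.$$

Fix $\epsilon>0$ so small that the following hold:

- The six eigenvalues of $J^{-1}$ and $M^{-1}$ exceed $(1-\sqrt\gamma)_+$.
- All six are below $1+\sqrt\gamma$, except possibly one eigenvalue of $J^{-1}$.
- The eigenvalues of $J$ are distinct, and the second divided difference $h_*$ of $h$ at them is nonzero.

The matrix $h(J)$ is a quadratic polynomial in $J$ with leading coefficient $h_*$. Since $J_{13}=0$ and $(J^2)_{13}=\epsilon^2$,
$$h(J)_{13}=\epsilon^2h_*\ne0.\tag{5}$$

Let $1\le m\le n^{1/5}$ and $d=\lfloor\sqrt p/2\rfloor$. Call the first $m$ coordinates *targets* and the next $d$ coordinates *hubs*. Give each hub two blocks of $d$ further coordinates, with all blocks disjoint.

Let $v_0$ be the indicator vector of the targets, scaled to unit length. Let $v_{1i},v_{2i},v_{3i}$ be the unit-length indicators of hub $i$ and of its two blocks. Put $V_i=(v_{1i},v_{2i},v_{3i})$ and $v_k=d^{-1/2}\sum_iv_{ki}$ for $k=1,2,3$. Define
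$$\begin{aligned}\Omega_E&=I_p+(o_0-1)v_0v_0^\top-\epsilon(v_0v_1^\top+v_1v_0^\top)+\sum_{i=1}^dV_i(M-I_3)V_i^\top,\\ \Psi&=\sqrt p\,v_3^\top.\end{aligned}\tag{6}$$

On $\operatorname{span}(v_0,\dots,v_3)$, the matrix $\Omega_E$ is tridiagonal. Its diagonal is $(o_0,o_1,o_2+\epsilon^2,1)$ and its off-diagonal entries are $-\epsilon$. The Schur complement of its last entry is $J$. On the orthogonal complement, $\Omega_E$ consists of $d-1$ copies of $M$ and an identity block.

Hence Assumption 1 holds, and $s_\Omega\le m+2d+1\le2\sqrt p$ for large $n$. The targets have no loading on the confounder. By (2),
$$b=\frac{\phi\sqrt p}{1+p}(v_3-\epsilon v_2).\tag{7}$$

### 3.3 Theoretical Properties

Let $\mathcal V$ be the span of the target coordinates and all the $v_{ki}$. Choose an orthonormal basis $Q$ of $\mathcal V\cap v_3^\perp$, beginning with $v_0,v_1,v_2$, in which the row covariance of $XQ$ is
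$$\Sigma'=J^{-1}\oplus I_{m-1}\oplus(M^{-1})^{\oplus(d-1)}.$$
Write $\hat\Gamma=X^\top F^2X/n$.

**Proposition 2.** In model (6), for a rule satisfying (3) with profile $w$,
$$\big\|Q^\top X^\top F^{2k}XQ/n-\Sigma'W_k(\Sigma')\big\|=o_P(1)\quad(k=1,2),\qquad\|Q^\top\hat\Gamma v_3\|=o_P(1).$$
Moreover, $\|\hat\Gamma\|\le C$ and $\min_l\hat\Gamma_{ll}\ge c$ whp.

On $\operatorname{span}(v_0,v_1,v_2)$, the limiting Gram matrix is thus $h(J)^{-1}$. The entry (5) then produces a bias.

**Theorem 1.** Let $p/n\to\gamma\in(0,\infty)$. Run Algorithm 1 with a shared rule that satisfies (3) and has a profile not of ridge type. Consider model (6) with $\beta_1=\dots=\beta_m=0$.

1. Suppose $m=1$, $\phi$ is fixed and Assumption 3 holds. Then $T_1\xrightarrow{d}N(c_*\phi/\sigma,1)$ for a constant $c_*\ne0$.

2. Suppose $\phi^2=Km\log p$ for a sufficiently large constant $K$. Suppose also that $\|\hat\beta-\beta\|_1=o_P(1)$ and $\hat\sigma\le2\sigma$ whp. Then all but $o_P(m)$ of the $m$ null targets are rejected. In particular, $\mathrm{FDR}\to1$ if $s_0=o(m)$.

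Assumption 2 holds in both cases.

Part 2 allows about $n^{1/5}$ false discoveries. Taking $m=1$ keeps the model within the conditions of SMX.

**Corollary 1.** For every $\gamma\in(0,\infty)$, there is a sequence of Gaussian models with $q=1$, $\beta=0$ and $p/n\to\gamma$ that satisfies all the model conditions of Theorem 3 in SMX, and has the following property. If their procedure deletes $k$ components, where $q+1\le k=o(n)$, then $\mathrm{FDR}\to1$.

This holds for any initial estimators satisfying Assumption 3. It also holds for their Lasso and residual variance estimators, computed with the overspecified transformation and penalty $\lambda$.

**Remark 2.** The corollary does not contradict the theorems of SMX, which use the true $q$. It shows that they cannot be extended to $q+1$.

**Remark 3.** The bias has the largest possible order. For PCA($k$) with $k\ge q$, the confounding term $a_j^\top Xb$ in (9) below is at most $\|FXb\|\le C\|\phi\|$ in absolute value, whp. Thus $\|\phi\|^2\asymp\log p$ is the smallest order at which this term can reach $\sqrt{2\log p}$.

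## 4 Simultaneous Inference

We return to general fixed $q$ and $n\lesssim p$.

### 4.1 Asymptotic FDP and FDR Control

**Theorem 2.** Under Assumptions 1–3, let $F_j$ be one of the following:

- (a) the shared matrix $F_{\rm dc}$;
- (b) the shared matrix $(I+\kappa S)^{-1/2}$ or $(I+\kappa S)^{-1/2}F_{\rm dc}$, with deterministic $\kappa\asymp n/p$;
- (c) PCA($k$) computed from $X_{-j}$, with $q\le k\le n/\log^4p$;
- (d) Trim computed from $X_{-j}$, with fixed $\rho\in(0,1)$.

Then
$$\mathrm{FDP}\le\alpha+o_P(1),\qquad\limsup_{n\to\infty}\mathrm{FDR}\le\alpha.$$
For a sufficiently large constant $C$, whp every $j$ with $|\beta_j|\ge C\sqrt{\log p/n}$ is rejected with the correct sign.

Case (d) is the doubly debiased Lasso. As in SMX, Trim gives weight one to zero eigenvalues, a convention that matters only if $p\le n$.

Case (a) enlarges the permitted confounding strength. For example, when $p\asymp n$ and $s_\Omega$ is bounded, it allows $\|\phi\|^2=o(\sqrt n/\log^{3/2}n)$ in place of $O(\log n)$, provided Assumption 3 holds.

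### 4.2 Characterization of the Valid Weights

**Theorem 3.** Fix $\gamma\in(0,\infty)$ and a continuous function $w:[0,\infty)\to(0,1]$. Run Algorithm 1 with the shared matrix $F=\sum_{i>q}\sqrt{w(\mu_i)}\,u_iu_i^\top$. Consider all sequences of models and initial estimators that satisfy Assumptions 1–3, $p/n\to\gamma$ and $\|\phi\|^2\lesssim\log p$.

If
$$w(x)=\frac{w(0)}{1+\kappa x}\quad\text{for some }\kappa\ge0,$$
then $\limsup\mathrm{FDR}\le\alpha$ along every such sequence. Otherwise, $\mathrm{FDR}\to1$ along some such sequence.

### 4.3 Comparisons of the Methods

Under Assumptions 1–3 with $p/n\to\gamma$, the results are as follows.

| Transformation | Shared | Tested column left out |
|---|---|---|
| PCA($q$) | valid | valid |
| PCA($k$), $q<k\le n/\log^4p$ | FDR can tend to 1 | valid |
| Trim | FDR can tend to 1 | valid |
| Ridge | valid | not needed |

The separate transformations of Guo et al. (2022) therefore have a statistical role: replacing them by one shared Trim matrix can destroy validity. The shared ridge transform avoids both the repeated decompositions and the choice of $q$.

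The negative results are worst-case statements. They use $p\asymp n$ and $s_\Omega\asymp\sqrt p$. We make no claim of failure when $p\gg n$ or when the precision graph has bounded degree.

## Appendix A: Common Tools

Under Assumption 1 and $\log p=o(n)$, standard Gaussian bounds and Weyl's inequality give, whp,
$$\max_k\|x_k\|\le C\sqrt n,\qquad\|E\|\le C\sqrt p,\qquad\mu_1\asymp\mu_q\asymp p,\qquad\mu_{q+1}\le Cp/n.\tag{8}$$

The next lemma is the usual slow-rate bound for the Lasso.

**Lemma 1.** Let $\hat\theta$ minimize $\|v-L\theta\|^2/(2n)+\lambda\|D\theta\|_1$, where $D$ is diagonal and nonnegative. Put $\hat r=v-L\hat\theta$. Then
$$|L_k^\top\hat r|\le n\lambda D_{kk},\qquad\hat r^\top v=\|\hat r\|^2+n\lambda\|D\hat\theta\|_1.$$
If $r^*=v-L\theta^*$ satisfies $|L_k^\top r^*|\le n\lambda D_{kk}/2$ for every column $L_k$, then
$$\|\hat r-r^*\|^2/n+\lambda\|D\hat\theta\|_1\le3\lambda\|D\theta^*\|_1.$$

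*Proof.* The first two claims follow from the optimality conditions. Comparing the objective at $\hat\theta$ and $\theta^*$ gives
$$\frac{\|\hat r-r^*\|^2}{2n}+\lambda\|D\hat\theta\|_1\le\frac{r^{*\top}L(\hat\theta-\theta^*)}n+\lambda\|D\theta^*\|_1.$$
The first term on the right is at most $\lambda(\|D\hat\theta\|_1+\|D\theta^*\|_1)/2$. ∎

Put $a_j=F_jz_j/\|F_jz_j\|$. This is a unit vector determined by $X$. Whenever $\|F_jz_j\|\ge c\sqrt n$, Lemma 1, (2) and (8) give
$$\hat\sigma T_j^\circ=\beta_ja_j^\top x_j+a_j^\top Xb+a_j^\top\varepsilon+O\big(\sqrt{\log p}\,\|\hat\beta-\beta\|_1\big),\tag{9}$$
$$T_j=T_j^\circ\big/\big(1+n\lambda\|D_j\hat\theta_j\|_1/\|z_j\|^2\big).\tag{10}$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 1

Suppose $h$ is affine on $(0,1)$. Then $1/W_1(\ell)=\ell h(1/\ell)$ is affine for $\ell>1$. By positivity,
$$W_1=\frac{c_0}{1+c_1\zeta}\qquad(\zeta>0)$$
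for some $c_0>0$ and $c_1\ge0$.

The orthonormal polynomials $P_k$ of the semicircle law have generating function $\sum_kP_k(y)\zeta^k=(1-\zeta y+\zeta^2)^{-1}$. Let $\hat w_k$ be the coefficients of $w$ in this basis. By (4), $W_1=\sum_k\hat w_k\zeta^k$ for $0<\zeta<1$. Hence $\hat w_k=c_0(-c_1)^k$.

Square summability forces $c_1<1$. Completeness of the polynomials then gives
$$w=w_*:=\frac{c_0}{1+c_1y+c_1^2}$$
almost everywhere on the bulk. By continuity, this holds at every bulk point of $U$.

We also have $\int w_*\,d\nu_\ell=c_0/(1+c_1\zeta)$ for every $\zeta>0$. This is clear when $c_1=0$. When $c_1>0$, evaluate $\chi_{\rm sc}/(1+\zeta\chi_{\rm sc})$ at $-c_1-1/c_1$, where $\chi_{\rm sc}=c_1$.

Therefore $\int(w-w_*)\,d\nu_\ell=0$. For $\zeta>1$, only the atom in (4) contributes to this integral. So $w=w_*$ at $y=\zeta+1/\zeta$, and these points cover $(2,\infty)$. Thus $w$ is of ridge type. ∎

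### B.2 Proof of Proposition 2

Write $XQ=Z\Sigma'^{1/2}$, where $Z$ is standard Gaussian with $O(\sqrt n)$ columns. By (6),
$$Xv_3=\epsilon Xv_2+\sqrt{1+p}\,g,$$
where $g\sim N(0,I_n)$ is independent of $X(I-v_3v_3^\top)$. Hence
$$S=S'+\frac{1+p}n\tilde g\tilde g^\top,\qquad S'=S_0+Z\Sigma'Z^\top/n,\qquad\|\tilde g-g\|=O_P(1).$$
Here $S_0$ is the white Wishart matrix contributed by $\mathcal V^\perp$, and $S_0,Z,g$ are independent.

*Step 1: the spectrum is typical.* The spectrum of $S_0$ converges to $\nu_0$, and $\|S_0\|\to x_+$ in probability. Condition on $S_0$, and apply the Hanson–Wright inequality on a net of size $e^{O(\sqrt n)}$. This gives
$$\|\mathcal N(z)-\chi(z)I\|=o_P(1),\qquad\mathcal N(z):=Z^\top(S_0-z)^{-1}Z/n,\tag{11}$$
for each nonreal $z$ and each real $z>x_+$.

Choose $\ell_*<1+\sqrt\gamma$ that bounds all but at most one eigenvalue of $\Sigma'$. Interlacing gives $\mu_3\le\|S_0+\ell_*ZZ^\top/n\|$. For real $z>x_+$,
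$$\ell_*|\chi(z)|\le\ell_*|\chi(x_+)|=\ell_*/(1+\sqrt\gamma)<1.$$
Thus (11) implies $S_0+\ell_*ZZ^\top/n\prec zI$ whp.

Since $S-S_0$ has rank $o(n)$, the spectrum of $S$ also converges to $\nu_0$. It follows that $\mu_3\to x_+$ in probability. Together with (8), this shows that every subsequence has a further subsequence that is almost surely typical. The convergence in Definition 1 therefore holds in probability.

*Step 2: continuous functions of $S$.* Fix nonreal $z$ and put $R'=(S'-z)^{-1}$. The Woodbury identity gives
$$Z^\top R'Z/n=(I+\mathcal N(z)\Sigma')^{-1}\mathcal N(z).$$
By the Sherman–Morrison formula, replacing $S'$ by $S$ subtracts from this matrix
$$\frac{(Z^\top R'\tilde g/n)(Z^\top R'\tilde g/n)^\top}{(1+p)^{-1}+\tilde g^\top R'\tilde g/n}.$$
The denominator tends to $\chi(z)\ne0$. The numerator is $o_P(1)$, because independence gives $\mathbb E\|Z^\top R'g/n\|^2=O(n^{-1/2})$. Hence
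$$\Big\|Z^\top f(S)Z/n-\Big(\ell\mapsto\int f\,d\nu_\ell\Big)(\Sigma')\Big\|=o_P(1)\tag{12}$$
for $f(x)=(x-z)^{-1}$.

These functions span a dense subspace of $C_0(\mathbb R)$, and $\|Z^\top Z/n-I\|=o_P(1)$. So (12) holds for all $f\in C_0(\mathbb R)$.

*Step 3: the rule itself.* The eigenvalues of $\Sigma'$ belong to a fixed finite set. Given $\epsilon'>0$, choose a continuous $0\le\psi\le1$ with compact support in $U$, such that $\int\psi\,d\nu_\ell\ge1-\epsilon'$ for every $\ell$ in this set. By Step 1,
$$\|F^{2k}\psi(S)-(w^k\psi)(S)\|=o_P(1).$$
Also $0\preceq F^{2k}(I-\psi(S))\preceq I-\psi(S)$. Apply (12) to $w^k\psi$ and to $\psi$, and let $\epsilon'\to0$. This proves the first claim.

*Step 4: the remaining bounds.* The nonzero eigenvalues of $\hat\Gamma$ are among the $w_i\mu_i$. They are bounded by (3) and (8).

The top right singular vector $\hat v$ of $X=\sqrt p\,Hv_3^\top+E$ is an eigenvector of $\hat\Gamma$. Wedin's theorem gives $\|\hat v-v_3\|=o_P(1)$ for a suitable sign. Thus $\|Q^\top\hat\Gamma v_3\|=o_P(1)$.

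For a target or hub $l$, the first claim gives $\hat\Gamma_{ll}\ge c$. Every other $e_l$ is within $d^{-1/2}$ of $\mathcal V^\perp$.

The profile is bounded below on some interval inside the bulk, so $\operatorname{tr}\hat\Gamma\ge cp$ whp. The same holds for the compression of $\hat\Gamma$ to $\mathcal V^\perp$, since $\dim\mathcal V=o(p)$. The law of this compression is rotation invariant. Concentration on the sphere and a union bound now give $\hat\Gamma_{ll}\ge c$ for all the other coordinates. ∎

### B.3 Proof of Theorem 1

Let $\mathcal A$ be the set of targets and hubs, and let $\Theta=\hat\Gamma_{\mathcal{AA}}^{-1}$. By Proposition 2, the spectrum of $\Theta$ lies in $[c,C]$ whp.

For a target $j$, let $\vartheta_j$ be $\Theta e_j/\Theta_{jj}$ extended by zeros. Then $z_j^*=FX\vartheta_j$ is the least squares residual of $Fx_j$ on the other transformed columns in $\mathcal A$. Uniformly in $j\le m$, whp,
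$$1\le\|\vartheta_j\|\le C,\qquad\|z_j^*\|\asymp\|Fz_j^*\|\asymp\sqrt n.$$

*Step 1: the Lasso residual is close to $z_j^*$.* The vector $y_j=\hat\Gamma\vartheta_j=X^\top Fz_j^*/n$ has bounded norm and vanishes on $\mathcal A\setminus\{j\}$. We bound its entries outside $\mathcal A$ by symmetry.

Consider the orthogonal maps of $\mathbb R^p$ with these three properties:

- They fix the target coordinates.
- They act arbitrarily within $\mathcal V^\perp$.
- They send $v_{ki}$ to $\sum_lO_{li}v_{kl}$ for $k=1,2,3$, with one orthogonal $d\times d$ matrix $O$ satisfying $O\mathbf1=\mathbf1$.

Applied to the rows of $X$, these maps preserve its law and leave $S$ unchanged. They also preserve $\mathbb R^{\mathcal A}$. Hence the law of $y_j$ is invariant under them.

Outside $\mathcal A$, the vector $y_j$ is a sum of three kinds of terms.

- Its component in $\mathcal V^\perp$ has a uniformly distributed direction. Its entries are $O(\sqrt{\log p/p})$.
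- Its components along $v_2$ and $v_3$ have entries $O(1/d)$.
- The remaining terms are $\sum_i\alpha_{ki}v_{ki}$ for $k=2,3$, where each coefficient vector has a uniformly distributed direction in $\mathbf1^\perp\subset\mathbb R^d$. Their entries are $O(\sqrt{\log p}/d)$.

These bounds hold whp for all targets simultaneously. Since $d\asymp\sqrt p$,
$$\max_{j\le m}\max_{l\ne j}|y_{jl}|\le C\sqrt{\log p/n}.$$

The penalty weights $\hat\Gamma_{ll}^{1/2}$ lie in $[c,C]$, so Lemma 1 applies for large $A$. It gives
$$\|z_j-z_j^*\|^2/n+\lambda\|D_j\hat\theta_j\|_1\le C\lambda\sqrt{m+d}=:\delta^2.\tag{13}$$
Here $m\delta^2\lesssim n^{-1/20}\sqrt{\log p}\to0$. In particular, (9) applies, and the denominator in (10) tends to one uniformly.

*Step 2: the bias.* Put $\Delta=\Theta\{\hat\Gamma(v_3-\epsilon v_2)\}_{\mathcal A}$. By (7), (13) and $\|FXb\|\le C|\phi|$,
$$a_j^\top Xb=\frac{n\sqrt p}{(1+p)\Theta_{jj}\|Fz_j\|}\,\phi\Delta_j+O(\delta|\phi|).\tag{14}$$
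The fraction is bounded above and below.

The limit $\Sigma'W_1(\Sigma')$ is block diagonal, with block $h(J)^{-1}$ on $\operatorname{span}(v_0,v_1,v_2)$. The space $\mathbb R^{\mathcal A}$ is the sum of $\operatorname{span}(v_0,v_1)$ and a subspace orthogonal to that block.

For the Gram matrix $h(J)^{-1}$, the regression coefficients of the third variable on the first two are $-h(J)_{13}/h(J)_{33}$ and $-h(J)_{23}/h(J)_{33}$. Proposition 2 therefore gives
$$\sum_{j\le m}\Big(\Delta_j-\frac{\Delta^*}{\sqrt m}\Big)^2=o_P(1),\qquad\Delta^*=\frac{\epsilon\,h(J)_{13}}{h(J)_{33}}.\tag{15}$$
By (5), $\Delta^*\ne0$.

*Step 3: conclusion.* When $m=1$, Proposition 2 and (13) show that $\Theta_{11}$ and $\|Fz_1\|^2/n$ converge to positive constants. By (14) and (15), $a_1^\top Xb\to c_*\phi$ in probability, with $c_*\ne0$. Given $X$, the variable $a_1^\top\varepsilon$ is $N(0,\sigma_\varepsilon^2)$, and $\sigma_\varepsilon\to\sigma$. Part 1 follows from (9).

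For part 2, (14), (15) and $m\delta^2\to0$ show that all but $o_P(m)$ targets satisfy
$$|a_j^\top Xb|\ge c|\phi|/\sqrt m=c\sqrt{K\log p}.$$
The constant $c$ does not depend on $K$ or $A$.

Whp, $\max_{j\le m}|a_j^\top\varepsilon|\le2\sigma\sqrt{\log p}$. The remainder in (9) is $o_P(\sqrt{\log p})$. For large $K$, these targets therefore have $|T_j|>\sqrt{2\log p}\ge\hat t$.

There are at most $s_0$ true discoveries, so $\mathrm{FDP}\to1$ in probability when $s_0=o(m)$. Finally, the left side of Assumption 2 is $O(n^{9/10}\log^5n)$. ∎

### B.4 Proof of Corollary 1

Use the profile $1\{x\le x_+\}$, with $m=1$, $\beta=0$ and $\phi^2=K\log p$. Neither the model nor $K$ depends on $k$.

*The conditions of SMX.* Their Assumptions 1, 2, 4, 5 and 7 follow from Gaussianity, (6) and the bounded spectrum of $\Omega_E$. Their rate conditions hold because $s_0=0$, $s_\Omega\le2\sqrt p$ and $p\asymp n$. Their Assumption 6 concerns the initial estimators only.

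Their Assumption 3 is a restricted eigenvalue condition on $F_{\rm dc}X$. Its cone constant is proportional to $1\vee\max_{i,l}|(F_{\rm dc}X-E)_{il}|$. Their Proposition 1 bounds this maximum by $O_P(\log n\sqrt{\log p/n})$. It therefore suffices to prove $\|F_{\rm dc}Xv\|\ge c\sqrt n$ for all unit vectors with $\|v\|_1\le Cp^{1/4}$.

Let $P$ project onto the orthogonal complement of $H$. Since $F_{\rm dc}X=X(I-\hat v\hat v^\top)$ and $PX=PE$,
$$\|F_{\rm dc}Xv\|\ge\|PEv\|-\|E\|\,|\hat v^\top v|.$$
Uniformly over these vectors, $|\hat v^\top v|\le\|v\|_1/d+o_P(1)=o_P(1)$.

In a basis of the range of $P$, the matrix $PE$ has $n-1$ independent $N(0,\Sigma_E)$ rows. Theorem 1 of Raskutti et al. (2010) gives, whp and for all $v$,
$$\frac{\|PEv\|}{\sqrt{n-1}}\ge\frac14\|\Sigma_E^{1/2}v\|-9\max_l\Sigma_{E,ll}^{1/2}\sqrt{\frac{\log p}{n-1}}\,\|v\|_1.$$
This proves the condition. Theorem 1 now covers initial estimators satisfying Assumption 3.

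*Initial estimators computed with the same $F$.* Let $\hat\beta$ be the weighted Lasso of $FY$ on $FX$. Apply Lemma 1 with $\theta^*=\Theta(\hat\Gamma b)_{\mathcal A}$, extended by zeros. The vector $L^\top r^*/n$ is
$$X^\top F^2\varepsilon/n+\hat\Gamma(b-\theta^*).$$
The first term has entries $O(\sqrt{\log p/n})$ whp. The second vanishes on $\mathcal A$. The maps in B.3 fix $b$, so the same symmetry argument bounds its other entries by $C\|b\|\sqrt{\log p/n}=o(\lambda)$.

Hence $\|\hat\beta\|_1\le C\sqrt d\,\|b\|\to0$. Also, whp,
$$\hat\sigma^2=\frac{\|F(Y-X\hat\beta)\|^2}{n-k}\le\frac{(\|\varepsilon\|+C|\phi|)^2}{n-k}\le4\sigma^2.$$
Part 2 of Theorem 1 applies. ∎

## Appendix C: Proofs for Section 4

### C.1 A Leave-One-Out Representation

Work under Assumptions 1 and 2. They imply $\log^5p=o(n)$ and $s_\Omega=o(p)$.

The precision matrix of a row of $X$ is
$$\Omega_X=\Omega_E-\Omega_E\Psi^\top B\Psi\Omega_E\preceq\Omega_E.$$
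We have $\|\Psi\Omega_Ee_j\|\le C\|\Omega_Ee_j\|_1\le C\sqrt{s_\Omega}$. Consequently,
$$\|(\Omega_X-\Omega_E)e_j\|\le C\sqrt{s_\Omega/p},\qquad\|b\|\le\frac{C\|\phi\|}{\sqrt p},\qquad|b_j|\le\frac{C\sqrt{s_\Omega}\,\|\phi\|}p.\tag{16}$$

Define the population residual
$$\eta_j=X\Omega_Xe_j/\Omega_{X,jj}=x_j-X_{-j}\theta_j.$$
It is independent of $X_{-j}$ and has law $N(0,\sigma_j^2I_n)$, with $\sigma_j\asymp1$. By (16), $\|\theta_j\|_1\le C\sqrt{s_\Omega}$.

The pair $(\eta_j,\eta_l)$ is independent of the other $p-2$ columns. Its correlation within a row is $\pi_{jl}=\Omega_{X,jl}/\sqrt{\Omega_{X,jj}\Omega_{X,ll}}$. The bounded spectrum of $\Omega_E$ and (16) give
$$\max_{j\ne l}|\pi_{jl}|\le1-c,\qquad\max_j\sum_l\pi_{jl}^2\le C.\tag{17}$$

We repeatedly use the following consequences of Gaussian concentration and the Hanson–Wright inequality:
$$\begin{gathered}|v^\top\eta_j|\le C\|v\|\sqrt{\log p},\qquad\|L\eta_j\|\le C(\|L\|_F+\sqrt{\log p}),\\|\eta_j^\top L\eta_l-\sigma_j\sigma_l\pi_{jl}\operatorname{tr}L|\le C\sqrt{n\log p}.\end{gathered}\tag{18}$$
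Here $\|L\|\le1$, the case $j=l$ is allowed, and $v,L$ are independent of the residuals involved. The bounds hold whp simultaneously over any collection whose size is polynomial in $p$.

**Lemma 2.** In each case of Theorem 2, there are matrices $0\preceq K_j\preceq I$ determined by $X_{-j}$, and scalars $c_j$, with the following properties, whp and uniformly in $j\ne l$.

1. $0\le c_j\le C$ and $\|F_j^2(\eta_j+c_jx_j)-K_j\eta_j\|\le C/\sqrt n$.

2. $\operatorname{tr}K_j^2\ge cn$ and $\|F_jX\|+\|K_jX_{-j}\|\le C\sqrt p$.

3. $\min_{L\in\mathcal K_{jl}}\|K_j-L\|_F\le C\sqrt n/\log^2p$. Here $\mathcal K_{jl}$ is a family of at most $n$ matrices between $0$ and $I$, determined by the columns other than $j$ and $l$.

In cases (c) and (d), $K_j=F_j^2$ and $c_j=0$.

*Proof.* Whp, $\|X_{-j}\theta_j\|\le\|x_j\|+\|\eta_j\|\le C\sqrt n$. So whenever $\operatorname{tr}K_j^2\ge cn$, (18) gives
$$x_j^\top K_j\eta_j=\sigma_j^2\operatorname{tr}K_j+O(\sqrt{n\log p})\asymp n.\tag{19}$$

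(a) Let $K_j$ delete the top $q$ eigenvectors of $S_j$. Take $c_j=0$ and $\mathcal K_{jl}=\{I\}$. By (8), $\|S-S_j\|\le C$ and the relevant eigengap is of order $p$. The Davis–Kahan theorem gives $\|F_{\rm dc}-K_j\|\le C/p$, which proves property 1. Properties 2 and 3 follow from (8) and $\|K_j-I\|_F=\sqrt q$.

(b) Take
$$K_j=(I+\kappa S_j)^{-1},\qquad c_j=\kappa x_j^\top K_j\eta_j/n,\qquad\mathcal K_{jl}=\{(I+\kappa S_{jl})^{-1}\}.$$
Multiplying out gives the classical rank-one identity
$$(I+\kappa S)^{-1}(\eta_j+c_jx_j)=K_j\eta_j.$$
The optional factor $F_{\rm dc}$ changes $(I+\kappa S)^{-1}$ by at most $1/(\kappa\mu_q)\le C/n$ in norm.

By (8), all but $q$ eigenvalues of $K_j$ exceed $c$. Both norms in property 2 are at most $\sqrt{n/\kappa}$. Property 1 now follows from (19). The difference in property 3 has rank one and norm at most one.

(c) Take $\mathcal K_{jl}=\{I\}$. Then $\|K_j-I\|_F=\sqrt k$. Also $\|F_jX_{-j}\|\le\sqrt{n\mu_{q+1}}\le C\sqrt p$ and $\|x_j\|\le C\sqrt n$.

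(d) Here $K_j=f_{\tau_j}(S_j)$, where $f_\tau(x)=\min(1,\tau/x)$. The number $\tau_j$ is the $r$th eigenvalue of $S_j$, with $r=\lfloor\rho(n\wedge(p-1))\rfloor$.

We first show that $\tau_j\asymp p/n$. The upper bound follows from (8). For the lower bound, $S_j\succeq cZ_jZ_j^\top/n$ for a standard Gaussian $n\times(p-1)$ matrix $Z_j$. Put $N'=n\vee(p-1)$. The $r$th singular value of $Z_j$ is at least the smallest singular value of an $r\times N'$ submatrix of $Z_j$ or its transpose. The latter exceeds $(1-\sqrt\rho)\sqrt{N'}/2$ with probability at least $1-e^{-cN'}$.

Hence all but $q$ eigenvalues of $K_j$ exceed $c$, and $\|F_jX_{-j}\|^2\le n\tau_j\le Cp$. This proves property 2.

For property 3, take
$$\mathcal K_{jl}=\{f_\tau(S_{jl}):\tau=ip/n^{3/2},\ 1\le i\le n\}.$$
The grid point $\tau$ nearest to $\tau_j$ satisfies $|\tau/\tau_j-1|\le C/\sqrt n$, so $\|K_j-f_\tau(S_j)\|_F\le C$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in Frobenius norm. Therefore
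$$\|f_\tau(S_j)-f_\tau(S_{jl})\|_F\le\|x_l\|^2/(n\tau)\le C.\qquad\blacksquare$$

### C.2 Gaussian Exceedance Counts

The next lemma uses the second-moment method of Liu (2013).

**Lemma 3.** Let $g_1,\dots,g_p$ be jointly Gaussian standard variables, with correlations $|r_{jl}|\le1-c$ for $j\ne l$. Suppose that, for each $j$, at most $C\log^4p$ indices $l$ have $|r_{jl}|>C/\log^2p$. Put $V(t)=\#\{j:|g_j|\ge t\}$. Then, uniformly over such laws,
$$\sup_{0\le t\le t_p}\frac{V(t)}{pG(t)}\le1+o_P(1).$$

*Proof.* For a pair with correlation $r$, the density of $(|g_j|,|g_l|)$ relative to the independent case is at most
$$(1-r^2)^{-1/2}\cosh\{rxy/(1-r^2)\}.$$
If $|r|\le C/\log^2p$, this is at most $1+C/\log^2p$ for $x,y\le4\sqrt{\log p}$. The remaining region has probability $O(p^{-8})$. For these pairs, the joint exceedance probability is thus at most $(1+C/\log^2p)G(t)^2$.

For any other pair, a joint exceedance forces $|g_j+g_l|\ge2t$ or $|g_j-g_l|\ge2t$. Its probability is at most $2G((1+c)t)\le2G(t)e^{-ct^2}$, because $G(t)e^{t^2/2}$ is decreasing. Therefore
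$$\frac{\operatorname{Var}V(t)}{(pG(t))^2}\le\frac{1+Ce^{-ct^2}\log^4p}{pG(t)}+\frac C{\log^2p}\le\frac C{pG(t)}+\frac C{\log^2p}.$$
The last step follows by treating $t^2\ge\log p$ and $t^2<\log p$ separately.

Fix $\epsilon'>0$, and define $t^{(i)}$ by $G(t^{(i)})=\min\{1,(1+\epsilon')^iG(t_p)\}$ for $i\ge0$. There are $O(\log p)$ distinct points. Since $pG(t_p)\asymp\sqrt{\log p}$, the variance bounds sum to $o(1)$ over them. Chebyshev's inequality and monotonicity bound the supremum by $(1+\epsilon')^2$ whp. ∎

### C.3 Proof of Theorem 2

Put $\delta=(s_\Omega\log p/n)^{1/4}$. Assumption 2 says that
$$\delta\big(\sqrt{\log p}+\|\phi\|\big)=o(1/\sqrt{\log p}).\tag{20}$$
All bounds below hold whp, uniformly in their indices.

*Step 1: the residual.* Let
$$z_j^*=\frac{F_j(\eta_j+c_jx_j)}{1+c_j}=F_j\Big(x_j-X_{-j}\frac{\theta_j}{1+c_j}\Big).$$
In cases (c) and (d), (18) gives, for $l\ne j$,
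$$|x_l^\top F_jz_j^*|=|x_l^\top K_j\eta_j|\le C\|F_jx_l\|\sqrt{\log p}.$$

In cases (a) and (b), Lemma 2 and (18) give $|x_l^\top Fz_j^*|\le C\sqrt{n\log p}$. In these cases, (19) and Lemma 2 also give $x_l^\top F^2(\eta_l+c_lx_l)\ge cn$. By the Cauchy–Schwarz inequality, $\|Fx_l\|\ge c\sqrt n$.

Thus Lemma 1 applies in every case for large $A$, and
$$\|z_j-z_j^*\|^2/n+\lambda\|D_j\hat\theta_j\|_1\le C\delta^2.$$

By (18), $\|K_j\eta_j\|\asymp\sqrt n$. It follows that $\|z_j\|\asymp\|F_jz_j\|\asymp\sqrt n$, and that
$$\|a_j-a_j^0\|\le C\delta,\qquad a_j^0:=K_j\eta_j/\|K_j\eta_j\|.$$
The denominator in (10) lies in $[1,1+C\delta^2]$.

*Step 2: the expansion.* By Lemma 2, (8), (16) and (18),
$$\begin{aligned}|z_j^\top F_jXb|&\le\|z_j-z_j^*\|\,\|F_jXb\|+|\eta_j^\top K_jX_{-j}b_{-j}|+Cn|b_j|+C\|Xb\|/\sqrt n\\&\le C\|\phi\|\big(\sqrt n\,\delta+\sqrt{\log p}+\sqrt{s_\Omega}+1\big)\\&\le C\sqrt n\,\delta\|\phi\|.\end{aligned}$$

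Since $\varepsilon$ is independent of $X$, we have $|(a_j-a_j^0)^\top\varepsilon|\le C\delta\sqrt{\log p}$. Assumptions 2 and 3 give $\sigma_\varepsilon/\hat\sigma=1+o_P(1/\log p)$.

Put $g_j=a_j^{0\top}\varepsilon/\sigma_\varepsilon$. Then (9) and (20) yield
$$\max_j\big|T_j^\circ-\beta_ja_j^\top x_j/\hat\sigma-g_j\big|=o_P(1/\sqrt{\log p}).\tag{21}$$

By Lemma 1, $a_j^\top x_j\ge\|z_j\|\ge c\sqrt n$. Also $\max_j|g_j|\le2\sqrt{\log p}$ and $\hat t\le\sqrt{2\log p}$. The claim about power follows.

*Step 3: the correlations.* Given $X$, the $g_j$ are jointly Gaussian with correlations $r_{jl}=a_j^{0\top}a_l^0$.

Apply (18) to all members of the families in Lemma 2. Then choose $L\in\mathcal K_{jl}$ and $L'\in\mathcal K_{lj}$ attaining the minima in property 3. Both $\|(K_j-L)\eta_j\|$ and $\|(K_l-L')\eta_l\|$ are $O(\sqrt n/\log^2p)$. Hence
$$r_{jl}=\frac{\eta_j^\top LL'\eta_l}{\|L\eta_j\|\,\|L'\eta_l\|}+O(\log^{-2}p)=\pi_{jl}\frac{\operatorname{tr}(LL')}{\|L\|_F\|L'\|_F}+O(\log^{-2}p).$$
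Thus $|r_{jl}|\le|\pi_{jl}|+C/\log^2p$. By (17), Lemma 3 applies conditionally on $X$.

*Step 4: error control.* By (10) and (21), there is a deterministic $\iota_n=o(1/\sqrt{\log p})$ such that, whp, every null satisfies
$$|T_j|\le|T_j^\circ|\le|g_j|+\iota_n.$$
The Gaussian hazard rate is $O(1+t)$. So $G((t-\iota_n)_+)/G(t)\to1$ uniformly for $0\le t\le\sqrt{2\log p}$.

Suppose the set defining $\hat t$ is nonempty. Continuity of $G$ and monotonicity of $R$ give $pG(\hat t)\le\alpha(R(\hat t)\vee1)$. By Lemma 3,
$$\mathrm{FDP}\le\alpha\,\frac{V((\hat t-\iota_n)_+)}{pG(\hat t)}\le\alpha+o_P(1).$$

Otherwise the threshold is $\sqrt{2\log p}$. The probability that any null reaches it is at most $pG(\sqrt{2\log p}-\iota_n)+o(1)$, which tends to zero. This proves the FDP bound. The FDR bound follows because $\mathrm{FDP}\le1$. ∎

### C.4 Proof of Theorem 3

Multiplying $F$ by a positive constant affects the statistics only by rescaling $A$. The same holds when $X$ is multiplied by a positive constant and $\beta,\hat\beta$ are divided by it. The first assertion is therefore Theorem 2(a) when $\kappa=0$, and Theorem 2(b) when $\kappa>0$.

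If $w$ is not of the stated form, then $1/w$ is not affine on $(0,\infty)$. Hence it is not affine on $(s^2x_-,\infty)$ for some $s>0$.

Consider the rule with $w_1=0$ and $w_i=w(s^2\mu_i)$ for $i\ge2$. It satisfies (3), and its profile $w(s^2\,\cdot)$ is not of ridge type. Apply part 2 of Theorem 1 with $m=1$, $\beta=\hat\beta=0$ and $\hat\sigma=\sigma$. Multiplying the resulting design by $s$ gives a sequence in the stated class along which $\mathrm{FDR}\to1$. ∎
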